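# Sharp Spectral Gaps for Small-Step Metropolis Algorithms via Decomposition into Residue Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the spectral gap of the random walk Metropolis algorithm, up to a factor tending to one, when the steps are small. The increments must be symmetric and bounded, with covariance a multiple of the identity, but their law is otherwise arbitrary. The gap is the smaller of the gap of the approximating diffusion and the infimum of \(1-\hat q\) over high frequencies, where \(\hat q\) is the characteristic function of the increments. On \(\mathbb R\), this holds uniformly over bounded unimodal targets, for steps small compared with the width at half maximum. On \(\mathbb R^d\), it holds uniformly over log-concave measures convolved with \(N(0,s^2I)\), for steps of length \(o(s/\sqrt{\log 2d})\). This order is sharp even for the standard normal target. With shorter steps, it holds for every target whose log-density has bounded Hessian.

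*Key words and phrases:* Markov chain, Metropolis algorithm, spectral gap, decomposition, characteristic function.

*2020 Mathematics Subject Classification:* Primary 60J05; secondary 65C05.

## 1 Introduction

This paper proves a disjoint decomposition theorem whose pieces are residue classes, and uses it to find the spectral gap of random walk Metropolis algorithms with small steps. Madras and Yuen [9] bounded this gap for the exponential target with uniform increments. They cut the line into intervals and applied the theorems of Martin and Randall [11] and Jerrum et al. [6]. To make the projection chain tractable, they had to fit the intervals to the increments. With residue classes, the projection can be analysed by Fourier series whatever the shape of the increments, and no constant factor is lost.

### 1.1 Spectral Gaps and Increments

Throughout, the increment distribution \(q\) is a probability measure on \(\mathbb R^d\) such that, for some \(\delta,\sigma>0\),

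\[
q(dz)=q(-dz),\qquad q\{|z|\le\delta\}=1,\qquad \int zz^T\,q(dz)=\sigma^2I. \tag{1}
\]

It may be singular or have atoms. Any nonsingular covariance can be brought to this form by a linear change of variables; our hypotheses then concern the transformed target.

Given a target density \(\pi\), the Metropolis chain \(P\) proposes \(x+z\) with \(z\sim q\), and accepts with probability \(\min\{1,\pi(x+z)/\pi(x)\}\). Write \(\Delta_zf(x)=f(x+z)-f(x)\) and

\[
D^\pi_z(f)=\int\min\{\pi(x),\pi(x+z)\}\,|\Delta_zf(x)|^2dx,\qquad
\mathcal E_\pi(f)=\frac12\int D_z^\pi(f)\,q(dz).
\]

The spectral gap is

\[
\operatorname{Gap}(P)=\inf_f\frac{\mathcal E_\pi(f)}{\operatorname{Var}_\pi(f)},
\]

where \(f\) ranges over the nonconstant functions in \(L^2(\pi)\). The infimum is the same for real and for complex \(f\), and by density it can be restricted to real \(f\in C_c^\infty(\mathbb R^d)\). We do not assume that \(P\) is positive semidefinite.

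The Poincaré constant \(C_P(\pi)\in(0,\infty]\) is the least constant such that \(\operatorname{Var}_\pi(f)\le C_P(\pi)\int|\nabla f|^2\pi\) for all bounded Lipschitz \(f\). It is at least the variance of each coordinate. Define

\[
\psi(\xi)=\int(1-\cos\xi\cdot z)\,q(dz),\qquad \psi_*=\inf_{|\xi|\ge1/\delta}\psi(\xi),
\]

\[
\kappa(\pi)=\min\Big\{\frac{\sigma^2}{2C_P(\pi)},\ \psi_*\Big\}. \tag{2}
\]

The first term in (2) is the gap of the approximating diffusion. The second measures how far the increments are from lying in a lattice of hyperplanes, and does not involve the target. We prove that there are absolute constants \(c,C>0\) such that

\[
(1-C\varepsilon)\,\kappa(\pi)\le\operatorname{Gap}(P)\le(1+C\varepsilon)\,\kappa(\pi)\qquad\text{whenever }\varepsilon\le c, \tag{3}
\]

for every \(q\) satisfying (1), in each of the following cases.

| Target | \(\varepsilon\) | Result |
|---|---|---|
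| bounded and unimodal on \(\mathbb R\), of width \(w\) at half maximum | \((\delta/w)^{1/2}\) | Theorem 3.2 |
| \(\pi_0*N(0,s^2I)\), with \(e^{-\lvert x\rvert^2/4s^2}\pi_0(dx)\) log-concave | \((\delta/s)^{2/3}+(\delta/s)^2\log 2d\) | Theorem 3.5 |
| \(e^{-U}\), with \(\lVert\nabla^2U\rVert\le L\) | \((\delta^2Ld\log 2d)^{1/4}\) | Corollary 3.6 |

Section 4.3 shows that the formula can fail by a factor of order \(\sqrt d\) for the standard normal target when \(\delta=13/\sqrt{\log d}\).

The letters \(c,C\) denote positive absolute constants, which may change from line to line. Since \(\pi\) is the target, we write \(\varpi=3.14159\ldots\). We shall use the following standard comparison. If \(e^{-\eta}\le\pi/\nu\le e^\eta\), then replacing \(\pi\) by \(\nu\) changes \(D_z\), \(\mathcal E\) and the variance by factors of at most \(e^\eta\). It changes the gap, \(C_P\) and \(\kappa\) by factors of at most \(e^{2\eta}\).

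## 2 A Decomposition Theorem for Residue Classes

We begin with the construction of the pieces. Fix a length \(\tau\ge\delta\) and a number \(K\ge1\). A *window of period \(b\)* is a \(C^2\) probability density \(\phi\) on \(\mathbb R\) such that, for every \(t\),

\[
b\sum_{k\in\mathbb Z}\phi(t+kb)=1,\qquad
b\sum_{k\in\mathbb Z}\frac{\tau^2\phi'^2+\tau^4\phi''^2}{\phi}(t+kb)\le K. \tag{4}
\]

We require \(\phi,\phi',\phi''\) to be \(O(y^{-2})\) at infinity. We also require \(\phi'\) and \(\phi''\) to vanish wherever \(\phi\) does, and we read \(0/0\) as \(0\).

A probability density \(\mu\) on \(\mathbb R^d\) is *admissible* if there is a measurable function \(\beta(a,z)\in[0,1]\) such that, with \(\eta=K\delta/\tau\), for all \(a\), all \(|z|\le\delta\) and all \(t\in[0,1]\),

\[
\beta(a,z)+\beta(a,-z)=1,\qquad \beta(a,z)+\beta(a+z,-z)\le1+\eta, \tag{5}
\]

\[
\mu(a)\le(1+\eta)\,\mu(a+tz)\quad\text{if }\beta(a,z)>0. \tag{6}
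\]

Thus \(\beta\) selects, from the two steps \(\pm z\), one that does not go far downhill.

Let \(\Theta\) be a \(d\times n\) matrix with unit columns \(\theta_1,\dots,\theta_n\) and \(\Theta\Theta^T\succeq I\). Let \(\phi_j\) be a window of period \(b_j\in(0,\delta]\), and let \(\mu\) be admissible. Take independent random variables \(A\sim\mu\) and \(Y_j\sim\phi_j\), and put

\[
X=A+\Theta Y,\qquad T=(Y_j\bmod b_j)_{j\le n}.
\]

Let \(\nu\) be the density of \(X\). The pieces are the sets on which \((A,T)\) is constant. By (4), \(T\) is uniform on a torus. The mean variance within the pieces is

\[
R(f)=\mathbb E\operatorname{Var}\big(f(X)\mid A,T\big).
\]

**Theorem 2.1 (Residue Class Decomposition).** *Let \(q\) satisfy (1), and let \(\mu,\nu\) and \(R\) be as above. Let \(f\in C_c^\infty(\mathbb R^d)\) be real, and let \(E_0\) be a number such that*

\[
\mathcal E_\nu(f)\le E_0,\qquad R(f)\le K\tau^2E_0/\sigma^2. \tag{7}
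\]

*Then, for \(0\le\lambda\le\kappa(\mu)\),*

\[
\lambda\operatorname{Var}_\nu(f)\le\Big(1+C_K\frac\delta\tau+C_K\frac{\lambda\tau^2}{\sigma^2}\Big)E_0, \tag{8}
\]

*where \(C_K\) depends only on \(K\).*

**Proof.** *Step 1: Fourier series.* Let \(\Phi(y)=\prod_j\phi_j(y_j)\). For \(\omega\in\prod_j(2\varpi/b_j)\mathbb Z\), define

\[
F_\omega(a)=\int f(a+\Theta y)\,\Phi(y)\,e^{-i\omega\cdot y}dy.
\]

These are the Fourier coefficients of \(t\mapsto\mathbb E[f(X)\mid A=a,T=t]\). The law of total variance and Parseval's identity give

\[
\operatorname{Var}_\nu(f)=R(f)+\operatorname{Var}_\mu(F_0)+\sum_{\omega\ne0}\int|F_\omega|^2\mu. \tag{9}
\]

By Parseval's identity and Jensen's inequality,

\[
\sum_\omega|\Delta_zF_\omega(a)|^2\le\mathbb E|\Delta_zf(a+\Theta Y)|^2.
\]

The convolution of \(\min\{\mu,\mu(\cdot+z)\}\) with the law of \(\Theta Y\) is at most \(\min\{\nu,\nu(\cdot+z)\}\). Hence

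\[
\sum_\omega\mathcal E_\mu(F_\omega)\le\mathcal E_\nu(f)\le E_0. \tag{10}
\]

*Step 2: each coefficient is a plane wave times a slowly varying function.* Let \(\mathcal D_j\) act on \(F_\omega\) as \(\theta_j\cdot\nabla-i\omega_j\). Put \(S_j=(\partial_j\Phi/\Phi)(Y)\) and \(S_{jl}=(\partial_j\partial_l\Phi/\Phi)(Y)\). Integration by parts gives

\[
\mathcal D_jF_\omega(a)=-\mathbb E\big[f(a+\Theta Y)S_je^{-i\omega\cdot Y}\big],\qquad
\mathcal D_j\mathcal D_lF_\omega(a)=\mathbb E\big[f(a+\Theta Y)S_{jl}e^{-i\omega\cdot Y}\big].
\]

Given \(T\), the \(Y_j\) are independent. Differentiating the identity in (4) shows that \(S_j\) and \(S_{jj}\) have conditional mean zero, and \(S_{jl}=S_jS_l\) for \(j\ne l\). So, given \(T\), each of the families \((S_j)_j\) and \((S_{jl})_{j\le l}\) is centred and orthogonal. Their conditional second moments are at most \(K/\tau^2\) and \(K^2/\tau^4\), respectively. Parseval's identity in \(T\), followed by Bessel's inequality conditional on \((A,T)\), yields

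\[
\sum_\omega\int\Big(\tau^2\sum_j|\mathcal D_jF_\omega|^2+\tau^4\sum_{j,l}|\mathcal D_j\mathcal D_lF_\omega|^2\Big)\mu\le C_KR(f). \tag{11}
\]

Let \(B=(\Theta\Theta^T)^{-1}\Theta\), so that \(\|B\|\le1\). Put \(\xi_\omega=B\omega\) and \(G_\omega(a)=e^{-i\xi_\omega\cdot a}F_\omega(a)\). If \(\mathcal D\) is the column of operators \(\mathcal D_j\), then \(B\mathcal D=\nabla-i\xi_\omega\). Therefore

\[
|\nabla G_\omega|\le|\mathcal DF_\omega|,\qquad
\|\nabla^2G_\omega\|_{\rm HS}^2\le\sum_{j,l}|\mathcal D_j\mathcal D_lF_\omega|^2,
\]

where HS denotes the Hilbert–Schmidt norm. By (7) and (11),

\[
\sigma^2\sum_\omega\int\big(|\nabla G_\omega|^2+\tau^2\|\nabla^2G_\omega\|_{\rm HS}^2\big)\mu\le C_KE_0. \tag{12}
\]

*Step 3: three norm bounds.* For a function \(Q\) of \((\omega,a,z)\), let

\[
\|Q\|_*^2=\sum_\omega\iint|Q|^2\,\beta(a,z)\,\mu(a)\,da\,q(dz).
\]

By (5) and (6),

\[
\mu(a)\beta(a,z)+\mu(a+z)\beta(a+z,-z)\le(1+\eta)^2\min\{\mu(a),\mu(a+z)\}.
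\]

The substitution \((a,z)\mapsto(a+z,-z)\) and (10) now give

\[
\|\Delta_zF_\omega(a)\|_*\le(1+\eta)\sqrt{E_0}. \tag{13}
\]

Let \(r_\omega(a,z)=\Delta_zG_\omega(a)-z\cdot\nabla G_\omega(a)\). Taylor's formula gives

\[
|r_\omega(a,z)|^2\le\delta^2\int_0^1|\nabla^2G_\omega(a+tz)\,z|^2dt.
\]

We use (6), translate \(a\) by \(tz\), and integrate in \(z\) using (1). Together with (12), this proves the first of the bounds

\[
\|r_\omega\|_*\le C_K\frac\delta\tau\sqrt{E_0},\qquad \|z\cdot\nabla G_\omega\|_*\le C_K\sqrt{E_0}. \tag{14}
\]

The second follows directly from (1) and (12).

*Step 4: local frequencies.* Call \((\omega,a)\) *regular* if \(\omega\ne0\) and \(|\mathcal DF_\omega(a)|<|F_\omega(a)|/\tau\). By (11), the pairs that are not regular contribute at most \(C_KR(f)\) to the sum in (9).

At a regular pair, put

\[
p=\frac{\nabla G_\omega(a)}{G_\omega(a)},\qquad
\zeta=\xi_\omega+\operatorname{Im}p=\operatorname{Im}\frac{\nabla F_\omega(a)}{F_\omega(a)}.
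\]

Then \(|p|<1/\tau\). Also \(\theta_j\cdot\zeta-\omega_j=\operatorname{Im}(\mathcal D_jF_\omega/F_\omega)\) has absolute value less than \(1/\tau\). Some \(|\omega_j|\) is at least \(2\varpi/\delta\), so \(|\zeta|\ge1/\delta\) and \(\psi(\zeta)\ge\psi_*\).

Since \(|e^u-1-u|\le|u|^2\) for complex \(|u|\le1\), we have, for \(|z|\le\delta\),

\[
|G_\omega(a+z)-G_\omega(a)e^{z\cdot p}|\le|r_\omega|+\frac\delta\tau|z\cdot\nabla G_\omega(a)|.
\]

Moreover, \(|\Delta_zF_\omega(a)|=|e^{i\xi_\omega\cdot z}G_\omega(a+z)-G_\omega(a)|\), and \(|e^{u+iv}-1|\ge e^{u/2}|e^{iv}-1|\) for real \(u,v\). Define

\[
Q(\omega,a,z)=\begin{cases}
|F_\omega(a)|\,|e^{i\zeta\cdot z}-1|,&(\omega,a)\text{ regular},\\
|z\cdot\nabla F_0(a)|,&\omega=0,\\
0,&\text{otherwise}.
\end{cases}
\]

The preceding facts, and \(G_0=F_0\), show that in all cases

\[
e^{-\delta/2\tau}Q\le|\Delta_zF_\omega|+|r_\omega|+\frac\delta\tau|z\cdot\nabla G_\omega|.
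\]

Thus \(\|Q\|_*^2\le(1+C_K\delta/\tau)E_0\), by (13) and (14).

On the other hand, \(Q\) is even in \(z\). By (5), we may therefore replace \(\beta\) by \(1/2\) in its norm, and we obtain

\[
\|Q\|_*^2\ge\frac{\sigma^2}2\int|\nabla F_0|^2\mu+\psi_*\sum_{\omega\ne0}\int_{\rm regular}|F_\omega|^2\mu
\ge\lambda\big(\operatorname{Var}_\nu(f)-C_KR(f)\big).
\]

The last step uses (9) and the Poincaré inequality for \(\mu\). Now (7) gives (8). \(\square\)

**Remarks.** The division into variance within pieces and variance between pieces is that of [6, 11]; Qin [15] treats general continuous families of pieces. When the chain often leaves its piece, those theorems give a product of two gaps. In (8), the pieces contribute only to the error terms. The map \(f\mapsto(F_\omega)\) is a windowed form of the Bloch–Zak transform [18]. Bessel's inequality in (11) is what keeps \(n\) and \(d\) out of the constants.

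## 3 Spectral Gaps of Small-Step Metropolis Algorithms

The upper bound in (3) comes from two kinds of test function. Write \(\hat\pi(\xi)=\int e^{i\xi\cdot x}\pi(x)\,dx\).

**Lemma 3.1.** *Let \(q\) satisfy (1), and let \(0\le\eta\le1/2\). Suppose that \(|\hat\pi(\xi)|^2\le\eta\) for \(|\xi|\ge1/\delta\), and that*

\[
\min\{\pi(x),\pi(x+z)\}\le(1+\eta)\pi(x+tz)\qquad(|z|\le\delta,\ 0\le t\le1).
\]

*Then \(\operatorname{Gap}(P)\le(1+2\eta)\kappa(\pi)\).*

**Proof.** For \(f(x)=e^{i\xi\cdot x}\), we have \(\mathcal E_\pi(f)\le\psi(\xi)\) and \(\operatorname{Var}_\pi(f)=1-|\hat\pi(\xi)|^2\). Hence \(\operatorname{Gap}(P)\le\psi_*/(1-\eta)\).

For bounded Lipschitz \(f\), the inequality \(|\Delta_zf(x)|^2\le\int_0^1|z\cdot\nabla f(x+tz)|^2dt\) gives

\[
\mathcal E_\pi(f)\le(1+\eta)\frac{\sigma^2}2\int|\nabla f|^2\pi.
\]

Hence \(\operatorname{Gap}(P)\le(1+\eta)\sigma^2/(2C_P(\pi))\). \(\square\)

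### 3.1 Unimodal Targets on \(\mathbb R\)

A density is *unimodal* if all the sets \(I_t=\{\pi>t\}\) are intervals. We take its lower semicontinuous version, and put \(M=\sup\pi\) and \(w=|I_{M/2}|\).

**Theorem 3.2.** *Let \(\pi\) be a bounded unimodal density on \(\mathbb R\), and let \(q\) satisfy (1). Then (3) holds with \(\varepsilon=\sqrt{\delta/w}\).*

**Proof.** We have \(Mw\le2\), and \(\pi\) has total variation \(2M\). So \(|\hat\pi(\xi)|\le4\delta/w\) for \(|\xi|\ge1/\delta\). Unimodality supplies the other hypothesis of Lemma 3.1, and the upper bound follows.

For the lower bound, write \(\kappa=\kappa(\pi)\). A density bounded by \(M\) has variance at least \(1/(12M^2)\), so

\[
\kappa\le24\sigma^2/w^2. \tag{15}
\]

Fix a real \(f\in C_c^\infty\), and write \(\mathcal E=\mathcal E_\pi(f)\). Since \(D^\pi_{-z}=D^\pi_z\), averaging over \(q\) shows that some \(b\in(0,\delta]\) satisfies

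\[
D^\pi_b(f)\le2b^2\mathcal E/\sigma^2. \tag{16}
\]

Choose an integer multiple \(\tau\) of \(b\) in \([\varepsilon w,2\varepsilon w]\). Then \(\delta/\tau\le\varepsilon\). Taking \(c\) small, we may assume that \(2\delta\le\tau\le w/8\).

*The window.* Let

\[
\phi(y)=\frac4{3\tau}\cos^4\Big(\frac{\varpi y}{2\tau}\Big)1_{\{|y|\le\tau\}}.
\]

On its support, \(\phi\) is a trigonometric polynomial of degree two and period \(2\tau\). Its Riemann sums with \(N=2\tau/b\ge4\) equally spaced points are therefore exact. Also \((\tau^2\phi'^2+\tau^4\phi''^2)/\phi\le C/\tau\). Thus (4) holds with an absolute \(K\).

*The density \(\mu\).* Let \(h=\inf\{t:|I_t|\le4\tau\}\), so that \(h\ge M/2\). There is an interval \(J=(m-2\tau,m+2\tau)\) with \(\pi\ge h\) on \(J\) and \(\pi\le h\) off its closure. Define

\[
\mu_0(a)=\begin{cases}
\pi(a-\tau),&a<m-\tau,\\
h,&|a-m|\le\tau,\\
\pi(a+\tau),&a>m+\tau.
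\end{cases}
\]

Put \(Z=\int\mu_0\), \(\mu=\mu_0/Z\) and \(H=4\tau\). By unimodality,

\[
\pi^-(x):=\min\{\pi(x-H),\pi(x+H)\}\le\mu_0(a)\le\pi(x)\quad\text{if }|x-a|<\tau. \tag{17}
\]

Let \(\beta(a,z)\) be \(\frac12-\operatorname{sgn}(z)(a-m)/\tau\), truncated to \([0,1]\). Then (5) holds with \(\eta=\delta/\tau\). If \(z>0\) and \(\beta(a,z)>0\), then \(a+z\le m+\tau\), and \(\mu\) is nondecreasing up to that point. The case \(z<0\) is symmetric. Hence \(\mu\) is admissible.

Let \(\Lambda\) be the continuous map that fixes \(m\), has slope \(1/2\) on \(J\), and has slope \(1\) elsewhere. The image of \(\pi\) under \(\Lambda\) has density \(\mu_0\) off \([m-\tau,m+\tau]\), and density between \(2h\) and \(4h\) on that interval. So, for bounded Lipschitz \(g\),

\[
Z\operatorname{Var}_\mu(g)\le\operatorname{Var}_\pi(g\circ\Lambda),\qquad
\int\big((g\circ\Lambda)'\big)^2\pi\le\int g'^2\mu_0.
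\]

Consequently \(C_P(\mu)\le C_P(\pi)\) and \(\kappa(\mu)\ge\kappa\).

*The pieces.* Take \(n=1\) and \(\theta_1=1\). By (17), \(\pi^-\le Z\nu\le\pi\), and hence \(\mathcal E_\nu(f)\le\mathcal E/Z\). A piece has at most \(N\) points of positive probability. The variance of \(f\) on it is at most \(N\) times the sum of the squared consecutive differences. By (17) and (16),

\[
ZR(f)\le\int\mu_0(a)\,\frac Nb\int_{a-\tau}^{a+\tau-b}|\Delta_bf(x)|^2dx\,da
\le N^2D_b^\pi(f)\le8\tau^2\mathcal E/\sigma^2.
\]

Apply Theorem 2.1 with \(E_0=\mathcal E/Z\) and \(\lambda=\kappa\), and use (15). With \(g=(f-\int f\nu)^2\), we obtain

\[
\kappa\int g\,\pi^-\le(1+C\varepsilon)\mathcal E. \tag{18}
\]

*Return to \(\pi\).* Put \(V=\int g\pi\ge\operatorname{Var}_\pi(f)\). For \(0<t<M\), the set \(I_t\setminus\{\pi^->t\}\) is a union of two intervals of length at most \(H\). Let \(S\) be one of them. It lies in \(I=I_{t/2}\), which has length at least \(w\).

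For almost every \(x\in S\), the progression \((x+H\mathbb Z)\cap I\) has at least \(w/(2H)\) points. The value \(g(x)\) is at most the average of \(g\) over this progression plus its total variation there. Integrating over \(S\) gives

\[
\int_Sg\le\frac{2H}w\int_Ig+\int_{I\cap(I-H)}|\Delta_Hg|.
\]

We integrate over \(t\) and apply the Cauchy–Schwarz inequality to get

\[
\int g\,(\pi-\pi^-)\le\frac{8H}wV+8\sqrt{VD_H^\pi(f)}\le\frac{12H}wV+\frac{4w}HD^\pi_H(f).
\]

Telescoping and unimodality give \(D_H^\pi(f)\le(H/b)^2D_b^\pi(f)\le2H^2\mathcal E/\sigma^2\). By (15),

\[
\kappa\int g\,(\pi-\pi^-)\le C\varepsilon(\kappa V+\mathcal E).
\]

Adding (18) gives \((1-C\varepsilon)\kappa V\le(1+C\varepsilon)\mathcal E\), which proves the lower bound. \(\square\)

### 3.2 Smooth Targets on \(\mathbb R^d\)

In higher dimensions we must replace the single step \(b\) of (16) by a well-conditioned family of steps. We use the following theorem of Marcus, Spielman and Srivastava [10, Corollary 1.5]. If finitely many vectors satisfy \(\sum u_ju_j^T=I\) and \(|u_j|^2\le\alpha\), then they can be split into two classes, in each of which \(\|\sum u_ju_j^T\|\le(2^{-1/2}+\alpha^{1/2})^2\). The repeated halving below follows Nitzan, Olevskii and Ulanovskii [14].

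**Lemma 3.3.** *Let \(q\) satisfy (1), and let \(f\in L^2(\pi)\). There are vectors \(z_j=b_j\the_j\), \(1\le j\le n\), with \(|\theta_j|=1\) and \(0<b_j\le\delta\), such that*

\[
I\preceq\Theta\Theta^T\preceq C_0I,\qquad n\le C_0d,\qquad
\sum_j\frac{D^\pi_{z_j}(f)}{b_j^2}\le C_0\frac{\mathcal E_\pi(f)}{\sigma^2},
\]

*where \(C_0\) is an absolute constant.*

**Proof.** Call the last sum the *cost* of a family. Under the probability measure \(|z|^2q(dz)/(d\sigma^2)\), the matrix \(zz^T/|z|^2\) has mean \(I/d\), and \(D^\pi_z(f)/|z|^2\) has mean \(2\mathcal E_\pi(f)/(d\sigma^2)\). By the law of large numbers, there is a sample of some size \(N\), with \(A_0=N/(2d)\ge64\), such that

\[
A_0I\preceq M_0:=\sum\theta_j\theta_j^T\preceq4A_0I
\]

and the cost is at most \(8A_0\mathcal E_\pi(f)/\sigma^2\).

Suppose that the current family has matrix \(M_k\succeq A_kI\), with \(A_k\ge64\). Apply the quoted theorem to the vectors \(M_k^{-1/2}\theta_j\), and keep the class of smaller cost. Put \(e_k=4A_k^{-1/2}\le1/2\). The upper bounds for the two classes imply

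\[
\tfrac12(1-e_k)M_k\preceq M_{k+1}\preceq\tfrac12(1+e_k)M_k.
\]

Set \(A_{k+1}=\frac12(1-e_k)A_k\), and stop at the first \(l\) for which \(A_l<64\). Then \(A_l\ge16\).

Since \(A_{k+1}\le A_k/2\), we have \(\sum_{k<l}e_k<2\). Thus \(\prod(1+e_k)\le e^2\) and \(\prod(1-e_k)\ge e^{-4}\), so \(2^{-l}A_0\le64e^4\). The bounds on \(M_l\) and on the cost follow. Finally, \(n=\operatorname{tr}M_l\). \(\square\)

**Lemma 3.4.** *Let \(0<b\le\tau\), let \(g\) be the \(N(0,\tau^2)\) density, and put \(\vartheta(y)=b\sum_kg(y+kb)\). Then \(|\log\vartheta|\le Ce^{-19\tau^2/b^2}\), and \(\phi=g/\vartheta\) is a window of period \(b\) with an absolute \(K\). For every \(t\), the probabilities \(p_k=b\phi(t+kb)\) satisfy*

\[
\operatorname{Var}_p(u)\le C\frac{\tau^2}{b^2}\sum_k\min\{p_k,p_{k+1}\}(u_{k+1}-u_k)^2 \tag{19}
\]

*for all bounded real sequences \(u\).*

**Proof.** By Poisson summation,

\[
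\vartheta(y)=1+2\sum_{m\ge1}e^{-2\varpi^2m^2\tau^2/b^2}\cos(2\varpi my/b).
\]

This gives the bound on \(\log\vartheta\), and also \(\tau|\vartheta'|+\tau^2|\vartheta''|\le C\). Hence

\[
\tau|\phi'|+\tau^2|\phi''|\le C(1+y^2/\tau^2)\phi.
\]

The identity in (4) holds by construction. The inequality follows by comparing the sum with a Gaussian integral.

For (19), we may assume that \(|t|\le b/2\) and \(u_0=0\). For \(j\ge1\), we have \(p_j\le p_{j-1}\) and \(p_{j+k}\le e^{-k^2b^2/2\tau^2}p_j\) for \(k\ge0\). So \(\sum_{k\ge j}p_k\le3(\tau/b)p_j\). Writing \(S=\sum_{k\ge1}p_ku_k^2\), we obtain

\[
S\le\frac{3\tau}b\sum_{j\ge1}p_j|u_j^2-u_{j-1}^2|
\le\frac{6\tau}b\,S^{1/2}\Big(\sum_{j\ge1}p_j(u_j-u_{j-1})^2\Big)^{1/2}.
\]

The negative indices are treated in the same way. \(\square\)

**Theorem 3.5.** *Let \(\pi=\pi_0*N(0,s^2I)\), where \(\pi_0\) is a probability measure on \(\mathbb R^d\) such that \(e^{-|x|^2/4s^2}\pi_0(dx)\) is log-concave. Let \(q\) satisfy (1). Then (3) holds with*

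\[
\varepsilon=(\delta/s)^{2/3}+(\delta/s)^2\log2d.
\]

The hypothesis allows every log-concave \(\pi_0\), including degenerate ones. In particular, it covers every normal target with covariance at least \(s^2I\).

**Proof.** *Curvature.* Let \(0\prec S\preceq s^2I\), and add independent \(N(0,S)\) noise to a point drawn from \(\pi_0\). Let \(\Gamma(x)\) be the conditional covariance of that point, given that the sum is \(x\). Differentiation gives

\[
\nabla^2\log\big(\pi_0*N(0,S)\big)=-S^{-1}+S^{-1}\Gamma S^{-1}.
\]

The conditional law is a log-concave measure times a Gaussian factor of precision \(S^{-1}-I/(2s^2)\succeq S^{-1}/2\). By the Brascamp–Lieb inequality [2], the covariance of such a law is at most the inverse of that precision. So \(\Gamma\preceq2S\), and

\[
-S^{-1}\preceq\nabla^2\log\big(\pi_0*N(0,S)\big)\preceq S^{-1}. \tag{20}
\]

For \(S=s^2I\), this gives \(\min\{\pi(x),\pi(x+z)\}\le e^{\delta^2/8s^2}\pi(x+tz)\). Also \(|\hat\pi(\xi)|^2\le e^{-s^2|\xi|^2}\). Lemma 3.1 now proves the upper bound.

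*The decomposition.* Fix a real \(f\in C_c^\infty\), and choose \(z_j=b_j\theta_j\) by Lemma 3.3. Put \(\tau^2=\varepsilon s^2\), so that

\[
\delta/\tau\le\varepsilon,\qquad \tau^2/\delta^2\ge\log2d. \tag{21}
\]

We may assume that \(C_0\varepsilon\le1/2\). Let

\[
\mu=\pi_0*N(0,s^2I-\tau^2\Theta\Theta^T),
\]

and let \(\phi_j=g/\vartheta_j\) be the window of period \(b_j\) from Lemma 3.4. If each \(Y_j\) had density \(g\), then \(A+\Theta Y\) would have density \(\pi\). Therefore, by (21),

\[
|\log(\nu/\pi)|\le Cne^{-19\tau^2/\delta^2}\le Ce^{-18\tau^2/\delta^2}\le C\varepsilon. \tag{22}
\]

*Admissibility.* Let \(V=\log\mu\) and \(r=\delta/s\). By (20), \(\|\nabla^2V\|\le2/s^2\). Let \(\beta(a,z)\) be \(\frac12+z\cdot\nabla V(a)/(2r)\), truncated to \([0,1]\). Since \(|z\cdot(\nabla V(a+z)-\nabla V(a))|\le2r^2\), condition (5) holds with \(r\) in place of \(\eta\). If \(\beta(a,z)>0\), then \(V(a+tz)-V(a)\ge-r-r^2\). As \(r\le\delta/\tau\), the density \(\mu\) is admissible with an absolute \(K\).

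*The Poincaré constant.* We use the heat-flow transport of Kim and Milman [7]. The densities \(\pi_t=\pi_0*N(0,tI)\) solve the continuity equation with velocity \(-\frac12\nabla\log\pi_t\). By (20), this smooth vector field has Lipschitz constant at most \(1/(2t)\) for \(0<t\le s^2\).

Put \(t_0=s^2-C_0\tau^2\). The flow from time \(s^2\) back to time \(t_0\) carries \(\pi\) to \(\pi_{t_0}\), and has Lipschitz constant at most \((s^2/t_0)^{1/2}\). Hence \(C_P(\pi_{t_0})\le(s^2/t_0)C_P(\pi)\).

Now \(\mu\) is the convolution of \(\pi_{t_0}\) with a Gaussian measure of covariance at most \(C_0\tau^2I\). Poincaré constants are subadditive under convolution, and \(C_P(\pi)\ge s^2\). Thus

\[
C_P(\mu)\le(s^2/t_0)C_P(\pi)+C_0\tau^2\le(1+C\varepsilon)C_P(\pi). \tag{23}
\]

*The pieces.* Given \((A,T)\), the \(Y_j\) are independent. We apply the Efron–Stein inequality, and then (19) in each coordinate. After averaging over \((A,T)\), the \(j\)th term is \(C\tau^2/b_j^2\) times the integral of \(|\Delta_{z_j}f(a+\Theta y)|^2\) against

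\[
\mu(a)\min\{\Phi(y),\Phi(y+b_je_j)\}\,da\,dy,
\]

where \(e_j\) is the \(j\)th coordinate vector. The image of this measure under \((a,y)\mapsto a+\Theta y\) has density at most \(\min\{\nu,\nu(\cdot+z_j)\}\). By (22) and Lemma 3.3,

\[
R(f)\le C\tau^2\sum_j\frac{D^\nu_{z_j}(f)}{b_j^2}\le C\tau^2\frac{\mathcal E_\pi(f)}{\sigma^2}.
\]

By (22) and (23), Theorem 2.1 applies with \(E_0=(1+C\varepsilon)\mathcal E_\pi(f)\) and \(\lambda=\kappa(\pi)/(1+C\varepsilon)\). Here \(\lambda\tau^2/\sigma^2\le\varepsilon/2\). Using (21), and (22) for the variance, we conclude that

\[
\kappa(\pi)\operatorname{Var}_\pi(f)\le(1+C\varepsilon)\mathcal E_\pi(f).
\]

The constant does not depend on \(f\), so this is the lower bound. \(\square\)

**Corollary 3.6.** *Let \(\pi=e^{-U}\), where \(U\in C^2(\mathbb R^d)\) and \(\|\nabla^2U\|\le L\). Let \(q\) satisfy (1). Then (3) holds with \(\varepsilon=(\delta^2Ld\log2d)^{1/4}\).*

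**Proof.** We may assume that \(\varepsilon\le1/4\). Put \(s^2=\varepsilon/(Ld)\), and consider the sup-convolution [8]

\[
W(a)=\max_y\Big\{U(y)-\frac{|y-a|^2}{2s^2}\Big\}.
\]

The unique maximizer \(y(a)\) satisfies \(a=y-s^2\nabla U(y)\), and \(\nabla W(a)=\nabla U(y(a))\). Hence \(\|\nabla^2W\|\le L/(1-s^2L)\le2L\).

For fixed \(x\), the function \(a\mapsto W(a)+|x-a|^2/(2s^2)\) has Hessian between \((s^{-2}-2L)I\) and \((s^{-2}+2L)I\). Its minimum is \(U(x)\), attained at \(a=x-s^2\nabla U(x)\). Therefore

\[
(1+2s^2L)^{-d/2}\le\frac{e^{-W}*N(0,s^2I)}{\pi}\le(1-2s^2L)^{-d/2}.
\]

In particular, \(e^{-W}\) can be normalized to a probability density \(\pi_0\), and \(\pi'=\pi_0*N(0,s^2I)\) satisfies \(|\log(\pi'/\pi)|\le C\varepsilon\).

The function \(W+|a|^2/(4s^2)\) is convex, and \((\delta/s)^2\log2d=\varepsilon^3\). Theorem 3.5 therefore applies to \(\pi'\) with an error of at most \(C\varepsilon\). The comparison in Section 1.1 transfers the result to \(\pi\). \(\square\)

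**Remarks.** For uniform increments in a small ball, on a fixed bounded domain, Diaconis and Lebeau [3] and Diaconis, Lebeau and Michel [4] related the gap to a Neumann eigenvalue; see also Michel [13]. This corresponds to the first term in (2). Jarner and Yuen [5] gave conductance bounds on unbounded intervals. In high dimensions, Andrieu, Lee, Power and Wang [1] and the preprint [19] bound the gap for Gaussian increments, up to constants and for longer steps than we allow. Formula (3) has leading constant one and is uniform in the increment law and the dimension. Uniformity in the increment law is what forces the second term in (2).

The threshold \(\delta\sqrt{\log 2d}\) in (22) is familiar from the smoothing parameter of a lattice, introduced by Micciancio and Regev [12].

## 4 Examples

### 4.1 Two Algorithms on \(\mathbb R\)

Consider the first example of [9], where \(\pi(x)=e^{-x}\) on \((0,\infty)\) and \(q\) is uniform on \([-\rho,\rho]\). The Poincaré constant has the classical value \(4\). Also \(\sigma^2=\rho^2/3\) and \(\psi_*=1-\sin1\). By Theorem 3.2,

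\[
\operatorname{Gap}(P)\sim\rho^2/24\qquad(\rho\to0).
\]

Expanding the two bounds of [9] gives \(\rho^2/48\) for the decomposition of Jerrum et al. and \(\rho^2/96\) for that of Martin and Randall. They recover one half and one quarter of the gap.

Next, consider two-humped increments of the kind proposed by Yang and Rodríguez [17]. Let \(z=\pm h+u\), where the sign is fair and \(u\) is independent and uniform on \([-\rho,\rho]\).

**Proposition 4.1.** *Fix a bounded unimodal \(\pi\) with \(C_P(\pi)<\infty\). As \(h\to0\) and \(\rho/h\to0\), with \(\rho>0\),*

\[
\operatorname{Gap}(P)\sim\min\Big\{\frac{h^2}{2C_P(\pi)},\ \frac{2\varpi^2\rho^2}{3h^2}\Big\}.
\]

**Proof.** Here \(\delta=h+\rho\), \(\sigma^2\sim h^2\), and

\[
\psi(\xi)=1-\cos(h\xi)\frac{\sin\rho\xi}{\rho\xi}.
\]

At \(\xi=2\varpi/h\), this is asymptotic to \((2\varpi\rho/h)^2/6\). Conversely, if \(|\xi|\ge1/\delta\) and \(\psi(\xi)\to0\), then \(\rho\xi\to0\) and \(h|\xi|\ge2\varpi-o(1)\). In that case

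\[
\psi(\xi)\ge1-\frac{\sin\rho\xi}{\rho\xi}\ge(1-o(1))\frac{(2\varpi\rho/h)^2}{6}.
\]

This identifies \(\psi_*\), and Theorem 3.2 applies. \(\square\)

**Remark.** The two regimes meet when \(\rho\) is of order \(h^2\). The variance of the increments does not detect this transition.

### 4.2 Increments with Independent Coordinates

Let \(z=h(U_1,\dots,U_d)\), where the \(U_j\) are independent copies of a fixed symmetric variable \(U\in[-1,1]\) with \(\sup_{|u|\ge1}|\mathbb Ee^{iuU}|<1\). No density is required. For some \(c_U>0\), we have

\[
|\mathbb Ee^{iuU}|\le\exp(-c_U\min\{u^2,1\}).
\]

With \(\delta=h\sqrt d\), it follows that \(\psi_*\ge1-e^{-c_U/d}\). For the targets of Theorem 3.5, the first term in (2) is at most \(\delta^2/(2ds^2)\). Hence

\[
\operatorname{Gap}(P)=(1+o(1))\frac{h^2\,\mathbb EU^2}{2C_P(\pi)}\qquad\text{as }\frac{h\sqrt{d\log2d}}s\to0,
\]

uniformly in \(d\) and in these targets.

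### 4.3 An Algorithm for Which the Formula Fails

**Proposition 4.2.** *Let \(d\ge2\) and \(h^2\ge1/d\). There is an increment distribution satisfying (1) with \(\delta=\sqrt2\,h\) that has the following property. If \(\pi=\pi_1^{\otimes d}\), \(C_P(\pi)\le2\) and \(\alpha=|\hat\pi_1(2\varpi/h)|>0\), then \(\kappa(\pi)>0\) and*

\[
\operatorname{Gap}(P)\le\frac{C\,\kappa(\pi)}{d\,\alpha^2(1-\alpha^2)}. \tag{24}
\]

*In particular, for \(\pi=N(0,I)\) and \(\delta=13/\sqrt{\log d}\), we have \(\operatorname{Gap}(P)\le C\kappa(\pi)/\sqrt d\).*

**Proof.** Let \(U\) be uniform on \([-1,1]\), and let \(\mathbf 1=(1,\dots,1)^T\). Define \(q\) by the following table, with fair signs and with the remaining mass at zero.

| Type | Step | Probability |
|---|---|---|
| (i) | \(\pm he_j\) | \(1/(4d)\) for each \(j\) |
| (ii) | \(hU\mathbf 1/\sqrt d\) | \(1/(4d)\) |
| (iii) | \(\pm h(e_j-e_l)\) | \(1/(12d^2)\) for each \(j<l\) |
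| (iv) | \(hUe_j\) | \(d^{-3}\) for each \(j\ge2\) |
| (v) | \(\pm he_1\) | \(d^{-3}/3\) |

The listed probabilities sum to less than one. Types (ii) and (iii) together contribute a multiple of \(I\) to the covariance, and so do types (iv) and (v). Thus (1) holds, with \(\sigma^2\ge h^2/(4d)\ge1/(4d^2)\).

Let \(|\xi|\ge1/\delta\), and write \(h\xi=2\varpi k+v\), with \(k\in\mathbb Z^d\) and \(v\in[-\varpi,\varpi]^d\). If \(|v|\ge1/(2\sqrt d)\), then type (i) gives \(\psi(\xi)\ge c/d^2\). Otherwise \(k\ne0\), and there are two cases.

- If \(k_j\ne0\) for some \(j\ge2\), then \(|h\xi_j|\ge5\), and type (iv) gives \(\psi(\xi)\ge\frac45d^{-3}\).
- If \(k\) is a multiple of \(e_1\), then \(|h\xi\cdot\mathbf 1|\ge5\), and type (ii) gives \(\psi(\xi)\ge c/d^2\).

Therefore \(\kappa(\pi)\ge cd^{-3}\).

Now consider

\[
f(x)=\frac1{d-1}\sum_{j=2}^de^{2\varpi i(x_1-x_j)/h}.
\]

Only steps of type (iv) change \(f\), and they change it by at most \(2/(d-1)\). So \(\mathcal E_\pi(f)\le2d^{-3}/(d-1)\). Conditioning on \(x_2,\dots,x_d\) and using Jensen's inequality gives \(\operatorname{Var}_\pi(f)\ge(1-\alpha^2)\alpha^2\). This proves (24).

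For the standard normal target, \(\alpha^2=e^{-8\varpi^2/\delta^2}\). Since \(8\varpi^2/169<1/2\), the last assertion follows. \(\square\)

**Remarks.** The order \(s/\sqrt{\log2d}\) in Theorem 3.5 is therefore best possible. In particular, formula (2) cannot describe the gap for all increment laws when the steps have length of order one, which is the scale of the optimal scaling theory of Roberts, Gelman and Gilks [16].

A bounded Hessian alone permits an earlier failure. For \(d^{-1/2}\le h\le1\) and \(\omega=2\varpi/h\), take

\[
\pi_1(x)\propto e^{-x^2/2}\Big(1+\frac{\cos\omega x}{4\omega^2}\Big).
\]

Then \(\frac12\le-(\log\pi_1)''\le\frac32\), so \(C_P(\pi)\le2\). Gaussian integration gives \(1/(16\omega^2)\le\alpha\le1/2\). By (24), \(\operatorname{Gap}(P)\le C\kappa(\pi)/(d\delta^4)\).

Thus, for targets with \(\|\nabla^2U\|\le3/2\), the formula holds when \(\delta\ll(d\log2d)^{-1/2}\) and can fail when \(\delta\gg d^{-1/4}\). We have not determined the threshold between these two scales.
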